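# The Price of Adaptation in Kernelised Bandits for Arbitrary Nested Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernelised bandit algorithm that does not know which of two nested RKHS balls contains the reward function may have to trade its regret on one ball against its regret on the other. Liu and Singh (2023) proved such a trade-off on the unit interval, for kernels whose Fourier transforms decay at integer polynomial rates. We determine the trade-off for every nested pair of continuous kernels on a compact domain, up to factors logarithmic in the horizon and in a covering number. Our lower bound holds at each individual function and is the value of an experimental design problem. A new algorithm matches it. For isotropic kernels on a cube or sphere of dimension at least two, including neural tangent kernels, we solve the design problem with no assumption on spectral decay. In dimension one the picture is different: we construct translation-invariant kernels with two different Matérn eigenvalue rates for which one algorithm is nearly minimax on both balls. Eigenvalue decay therefore does not determine the price of adaptation.

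## 1 Introduction

In a kernelised bandit problem, a learner makes $T$ noisy queries to a function in a reproducing kernel Hilbert space (RKHS) and is charged its cumulative regret. When the kernel is known, the problem is understood in great generality. Up to logarithmic factors, the minimax regret is $\sqrt{TD(T)}$, where $D$ is the effective dimension of the kernel (Valko et al., 2013; Camilleri et al., 2021; Ma and Scarlett, 2026).

Less is understood when the kernel is uncertain. Suppose an algorithm guarantees regret $R_2$ on a smooth ball and $R_1$ on a rougher ball that contains it. Liu and Singh (2023, Theorem 3) proved that on $[0,1]$,
$$R_1\gtrsim T R_2^{-\nu/(\nu+1)},\tag{1}$$
provided both spaces are Sobolev spaces of integer order, the rougher one having order $\nu+\frac12$. They left higher dimensions and rotation-invariant kernels open. Their proof hides compactly supported bumps in the domain, and a general RKHS need not contain such functions.

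The known-kernel theory suggests the following general form of (1), where $D_1$ is the effective dimension of the rough kernel:
$$R_2+\frac nT R_1\ \ge\ \sqrt{nD_1(n)}\qquad\text{for all }0<n\le T.\tag{2}$$
We show that, up to logarithmic factors, this condition is correct for a large class of kernels and false in general. We also find the condition that replaces it. Our contributions are the following.

1. We prove an adaptivity lower bound for arbitrary kernels that holds function by function (Theorem 3), and we give a matching algorithm (Theorem 8). Together they characterise the attainable pairs $(R_1,R_2)$ for any two nested balls (Theorem 9).
2. We prove that (2) is the right condition for all non-constant isotropic kernels on $[0,1]^d$ and $\mathbb S^d$ with $d\ge2$, however irregular their spectra (Theorem 5 and Corollary 11).
3. We show that this fails for $d=1$. With the eigenvalue rates of both kernels held fixed, every price between "free" and (1) occurs (Theorem 12).

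**Table 1: Our results and the earlier bound.** Each condition is necessary and sufficient up to logarithmic factors, once $R_1$ and $R_2$ exceed the two non-adaptive minimax rates.

| Kernels | Condition on $(R_1,R_2)$ | Reference |
|---|---|---|
| Half-integer Matérn, $d=1$ | (1) | Liu and Singh (2023) |
| Any nested pair | $R_2\ge W(R_1)$, see Definition 2 | Theorem 9 |
| Any non-constant isotropic pair, $d\ge2$ | (2) | Corollary 11 |
| A family with Matérn-$\nu_1$ and Matérn-$\nu_2$ eigenvalue rates, $d=1$ | $R_1\ge TR_2^{-\theta/(\theta+1)}$, for any prescribed $\theta\in[\nu_1,\nu_2]$ | Theorem 12 |

**Relationship with Neural Bandits.** Neural tangent kernels of fully connected networks are rotation-invariant on the sphere. Their eigenvalues can depend on the parity of the degree, and infinitely many can vanish (Bietti and Bach, 2021). Theorem 5 applies to them directly, since it needs no equivalence with a Sobolev space.

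Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 contains the lower bounds and Section 5 the upper bounds. Section 6 examines the role of eigenvalue decay, and Section 7 discusses limitations. All proofs are in the appendices.

## 2 Related Work

**Kernelised Bandit.** Srinivas et al. (2010) bounded regret by the information gain, which agrees with the effective dimension up to logarithmic factors. Valko et al. (2013) obtained the square-root dependence. Camilleri et al. (2021) obtained it by combining regularised optimal designs, robust estimation and elimination; our Section 5.1 is a version of their method. Scarlett et al. (2017) proved lower bounds for Matérn and squared exponential kernels. Ma and Scarlett (2026) proved the non-adaptive lower bound for general kernels, perturbing the zero function along directions given by an optimal design. We use perturbations of the same form, built from the algorithm's own design around an arbitrary function.

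**Adaptivity in Kernelised Bandit.** Berkenkamp et al. (2019) and Ziomek et al. (2024) give upper bounds for unknown lengthscales and norms. The closest work to ours is Liu and Singh (2023), whose argument develops the Hölder lower bounds of Locatelli and Carpentier (2018) and Hadiji (2019). Shekhar and Javidi (2022) prove lower bounds at individual functions for algorithms with a uniform guarantee on a Matérn ball, in any dimension. All of these lower bounds rest on bump functions.

**General Model Selection for Bandit.** Regret frontiers have been studied for finitely many arms (Lattimore, 2015) and for linear bandits with worst-case action sets (Zhu and Nowak, 2022). Corralling (Agarwal et al., 2017; Pacchiano et al., 2020) gives guarantees in terms of the base algorithms' regret bounds, and Liu and Singh use it to match (1). Theorem 12 shows that guarantees of this type cannot be optimal for all kernels.

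Our design problem is a regularised finite-horizon relative of the allocation problems of Graves and Lai (1997) and Lattimore and Szepesvári (2017). Finite-time uses of such allocations appear in Wagenmaker et al. (2021), Lee et al. (2021) and Wagenmaker and Foster (2023). The strategy of trusting a simple model until a test rejects it is used by Chatterji et al. (2020).

## 3 Problem Setting

**Problem Formulation.** Let $\mathcal X$ be a compact metric space. In round $t\le T$, a possibly randomised learner chooses $x_t\in\mathcal X$ and observes $y_t=f(x_t)+\eta_t$, where the $\eta_t$ are independent standard Gaussians. We write
$$\Delta_f(x)=\max_{\mathcal X}f-f(x),\qquad \mathrm{Reg}(f)=\mathbb E_f\sum_{t=1}^T\Delta_f(x_t).$$

**Kernelised Bandit.** Let $k_1,k_2$ be continuous positive semidefinite kernels, with RKHSs $\mathcal H_1,\mathcal H_2$ and unit balls $\mathcal F_1,\mathcal F_2$. Other radii and noise levels are covered by rescaling the kernels. Throughout, we assume
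$$\mathcal F_2\subseteq\mathcal F_1,\qquad k_1(x,x)\le b^2\ \text{ for some } b\ge1,\qquad T\ge\max\{3,b^2\}.$$
It follows that $k_2(x,x)\le b^2$ as well.

We consider budgets $R_1\ge R_2\ge\sqrt T$. For non-constant kernels the last restriction affects only constants, since the minimax regret is $\Omega(\sqrt T)$. The pair $(R_1,R_2)$ is *attainable* if one algorithm satisfies $\sup_{f\in\mathcal F_i}\mathrm{Reg}(f)\le R_i$ for both $i$. The algorithm may know $T$ and both kernels.

## 4 Main Result: Adaptivity Lower Bound

We first describe what a sampling plan reveals about a function. We then state the lower bound and evaluate it for isotropic kernels.

### 4.1 Designs and Effective Dimension

A *design* is a finite nonnegative measure $\xi$ on $\mathcal X$. We write $|\xi|$ for its mass and $\xi(g)=\int g\,d\xi$. For a kernel $k$ with feature map $\phi$, put $V_\xi=\int\phi\otimes\phi\,d\xi$ and
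$$\sigma_\xi(x)=\langle\phi(x),(I+V_\xi)^{-1}\phi(x)\rangle^{1/2}=\max\{g(x):\ \|g\|_k^2+\xi(g^2)\le1\}.\tag{3}$$
The second equality is Cauchy–Schwarz. Adding mass to $\xi$ can only decrease $\sigma_\xi$. Define
$$D(n)=\sup_{|\xi|\le n}\operatorname{tr}\big(V_\xi(I+V_\xi)^{-1}\big)=\sup_{|\xi|\le n}\xi(\sigma_\xi^2),\qquad M=\sqrt{T(1+D(T))}.$$
We write $D_i$ and $M_i$ when $k=k_i$. Unless another kernel is named, $\sigma_\xi$ refers to $k_1$. The following facts are standard; the first is the regularised Kiefer–Wolfowitz theorem.

**Lemma 1.** *Let $k$ be a continuous kernel and $n>0$.*

*(a) Every nonempty compact $S\subseteq\mathcal X$ supports a design of mass $n$ with $\sigma_\xi^2\le D(n)/n$ on $S$.*

*(b) Every design with $|\xi|\le n$ satisfies $\max_x\sigma_\xi^2(x)\ge D(n)/(2n)$.*

*(c) For every subspace $E$ of the feature space, $D(n)\le\dim E+n\sup_x\operatorname{dist}(\phi(x),E)^2$.*

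### 4.2 Lower Bound for Arbitrary Kernels

**Definition 2.** The *verification cost* of $f$ under budget $R$ is
$$\Gamma(f;R)=\max_{n\in\{1,\dots,T\}}\ \inf\Big\{\xi(\Delta_f):\ |\xi|\le n,\ \ \sigma_\xi\le2\Delta_f+\frac{6R}{n}\ \text{ on }\mathcal X\Big\},$$
with $\inf\emptyset=\infty$. Let $W(R)=\sup_{f\in\frac12\mathcal F_2}\Gamma(f;R)$.

The inner problem is convex. It asks for the cheapest way to confirm, within $n$ rounds and assuming only the rough model, that no point is much better than the apparent optimum. Both $\Gamma$ and $W$ are nonincreasing in $R$.

**Theorem 3.** *Let $R\ge\sqrt T$, and suppose an algorithm has regret at most $R$ on $\mathcal F_1$. Then for every $f\in\frac12\mathcal F_1$,*
$$\mathrm{Reg}(f)\ge\Gamma(f;R).$$
*More precisely, for every integer $1\le n\le T$, the design $\xi=\mathbb E_f\sum_{t\le n}\delta_{x_t}$ satisfies $\sigma_\xi\le2\Delta_f+6R/n$. In particular, every attainable pair has $R_2\ge W(R_1)$.*

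#### 4.2.1 Proof Sketch

If $\sigma_\xi(x)$ is too large, (3) supplies a function $g$ that is large at $x$ and nearly invisible to the algorithm's queries. The algorithm then behaves similarly under $f$ and $f+g/2$, and under the latter it exceeds its budget. The full argument is in Appendix B.1.

#### 4.2.2 Impossibility Result for Isotropic Kernels

**Definition 4.** A kernel on $\mathbb S^d\subset\mathbb R^{d+1}$ is *isotropic* if it depends only on $x\cdot y$. By Schoenberg's theorem it equals $\sum_{\ell\ge0}p_\ell P_\ell(x\cdot y)$, where $p_\ell\ge0$ and the Gegenbauer polynomials are normalised by $P_\ell(1)=1$.

A kernel on $[0,1]^d$ is *isotropic* if it equals $\int\cos(\omega\cdot(x-y))\,d\mu(\omega)$ for a finite rotation-invariant measure $\mu$ on $\mathbb R^d$. In this case put $p_\ell=\mu\{\ell\le|\omega|<\ell+1\}$.

In both cases, define
$$\bar D(n)=\sum_{\ell\ge1}\min\{\ell^{d-1},\,np_\ell\}.$$

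**Theorem 5.** *Let $d\ge2$ and let $\mathcal X$ be $\mathbb S^d$ or $[0,1]^d$. Suppose that $k_1$ and $k_2$ are isotropic and $k_2$ is not constant. There is $c>0$, depending only on $d$, $b$ and $k_2$, such that every attainable pair satisfies*
$$R_2+\frac nTR_1\ \ge\ c\sqrt{n\bar D_1(n)}\qquad\text{for all }n>0.$$

The proof replaces bumps by derivatives along a rotation that fixes the optimum of a smooth function. These derivatives vanish at the optimum, so cheap queries reveal little about them. Isotropy ensures that they still account for a constant fraction of the complexity at every frequency.

We give two examples on $\mathbb S^d$. In each, $n$ is chosen so that the right-hand side is at least $2R_2$.

- If $p_\ell\gtrsim\ell^{-2\nu-1}$ for all large even $\ell$, then $\bar D_1(n)\gtrsim n^{d/(2\nu+d)}$, and so $R_1\gtrsim TR_2^{-\nu/(\nu+d)}$. The ReLU neural tangent kernel has $\nu=\frac12$ (Bietti and Bach, 2021).
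- If $p_\ell=\ell^{-2\nu}$ when $\ell$ is a power of two and $p_\ell=0$ otherwise, the RKHS is not a Sobolev space. Here $\bar D_1(n)\asymp n^{(d-1)/(2\nu+d-1)}$, and so $R_1\gtrsim TR_2^{-\nu/(\nu+d-1)}$.

#### 4.2.3 Recovering the Sobolev Lower Bound

Theorem 3 also contains the bound of Liu and Singh, including its dependence on the radius. Up to constants, their statement is the case $d=1$, $\nu+\frac12\in\mathbb N$ of the next corollary. Its proof uses the usual bump construction.

**Corollary 6.** *Let $\mathcal X=[0,1]^d$ with $d\ge1$, and let $\nu>0$. Let $k_1(x,y)=B^2\kappa(x-y)$, where the spectral density of $\kappa$ is at least a positive multiple of $(1+|\omega|^2)^{-\nu-d/2}$. Let $k_2\ne0$ be translation-invariant with a spectral density. If $(R_1,R_2)$ is attainable and $R_2^{-1}\le B\le R_2^{\nu/d}$, then*
$$R_1\ge c\,B^{d/(\nu+d)}R_2^{-\nu/(\nu+d)}\,T,$$
*where $c>0$ depends only on $d,\nu,\kappa$ and $k_2$.*

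## 5 Upper Bounds of Adaptive Algorithms

Let $\phi_1$ be the feature map of $k_1$. Fix a set $\mathcal N\subseteq\mathcal X$ of $K$ points and a measurable map $\pi:\mathcal X\to\mathcal N$ with $\|\phi_1(x)-\phi_1(\pi x)\|\le1/T$ for all $x$. These exist by compactness. Our algorithms query only points of $\mathcal N$. Put
$$\Lambda=b^2\log T\,\log(KT).$$
For a Hölder continuous kernel on a cube or sphere, $K$ is polynomial in $T$, so $\Lambda=O(\log^2T)$.

### 5.1 Overview: Non-adaptive Building Blocks

**Lemma 7.** *For $k\in\{k_1,k_2\}$ and a design $\xi$ on $\mathcal N$, there is a procedure $\mathrm{Estimate}(k,\xi)$ that makes at least $|\xi|$ queries and returns $\hat f:\mathcal N\to\mathbb R$, with the following properties. Let $L=\lceil8\log(KT^2)\rceil$.*

*(a) For every $f\in\mathcal F_1$, its expected regret is at most $L(b^2\xi(\Delta_f)+2b)$.*

*(b) If $\|f\|_k\le1$, then with probability at least $1-T^{-2}$ we have $|\hat f-f|\le4\sigma_\xi$ on $\mathcal N$, where $\sigma_\xi$ refers to $k$.*

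*Phased elimination* for a kernel $k$ starts from $S_0=\mathcal N$. In phase $j=0,1,\dots$, let $n_j=2^j$ and $\delta_j=M/n_j$. Take the design of mass $n_j$ on $S_j$ from Lemma 1(a), call $\mathrm{Estimate}$, and set
$$S_{j+1}=\{x\in S_j:\ \hat f(x)\ge\max_{S_j}\hat f-16\delta_j\}.$$
Its regret on the unit ball of $k$ is $O(\Lambda M)$ (Lemma 13). Before phase $j$ it also provides a proxy for the gaps:
$$w_j(x)=\delta_i,\qquad\text{where } i=\max\{i'\le j:\ x\in S_{i'}\}.$$

### 5.2 Verified Elimination as Adaptive Algorithm

Our algorithm runs phased elimination for the smooth kernel $k_2$. Before each phase, it checks the current gap proxy under the rough model, as cheaply as it can.

**Verified Elimination.** The input is a budget $R\ge\max\{M_1,M_2\}$. For $j=0,1,\dots$, let $S_j,\delta_j,w_j$ refer to phased elimination for $k_2$. Put $\varepsilon_j=R/n_j$ and $u_j=w_j+9\varepsilon_j$.

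1. *Plan.* Minimise $\xi(w_j)$ over designs on $\mathcal N$ with $|\xi|\le n_j$ and $\sigma_\xi\le u_j$ on $\mathcal N$. If the problem is infeasible or its value exceeds $2R$, switch. Otherwise let $\xi_j$ be a minimiser.
2. *Verify.* Let $\tilde f=\mathrm{Estimate}(k_1,\xi_j)$. Switch unless
$$\max_{y\in\mathcal N}\{\tilde f(y)+4u_j(y)\}\le\tilde f(x)+54u_j(x)\qquad\text{for all }x\in\mathcal N.\tag{4}$$
3. *Eliminate.* Run phase $j$ of phased elimination for $k_2$.

To *switch* means to run phased elimination for $k_1$ from scratch for all remaining rounds. The algorithm stops after $T$ queries.

**Theorem 8.** *For a universal constant $C$, Verified Elimination satisfies*
$$\begin{aligned}
\mathrm{Reg}(f)&\le C\Lambda R&&\text{for all }f\in\mathcal F_1,\\
\mathrm{Reg}(f)&\le C\Lambda\big(M_2+\Gamma(f/200;R)\big)&&\text{for all }f\in\mathcal F_2.
\end{aligned}$$

By Theorem 3, $\Gamma(f/200;R)$ is at most the regret at $f/200$ of any algorithm that meets the budget $R$ on $\mathcal F_1$. Taking the worst case over $f$ gives the characterisation.

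**Theorem 9.** *Let $R_1\ge R_2\ge\sqrt T$. If $(R_1,R_2)$ is attainable, then*
$$R_1\ge M_1/9,\qquad R_2\ge M_2/9,\qquad R_2\ge W(R_1).\tag{5}$$
*Conversely, if (5) holds, then $(C\Lambda R_1,C\Lambda R_2)$ is attainable for a universal constant $C$.*

The first two conditions are the non-adaptive lower bounds, due in essence to Ma and Scarlett (2026). The third is the entire price of adaptation.

### 5.3 The Frontier for Isotropic Kernels

One can always verify each level set of $\Delta_f$ by sampling inside it. This shows that (2) controls the verification cost of every kernel.

**Proposition 10.** *Let $k$ be a continuous kernel and $R_1\ge R_2>0$. Suppose that $\sqrt{nD(n)}\le R_2+nR_1/T$ for all $n\in(0,T]$. Then for every continuous $f$ and every real $n\in(0,T]$, some design satisfies*
$$|\xi|\le n,\qquad\sigma_\xi\le2\Delta_f+6R_1/n,\qquad\xi(\Delta_f)\le2R_2,$$
*where $\sigma_\xi$ refers to $k$. In particular, (2) implies $W(R_1)\le2R_2$.*

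For isotropic kernels, nothing substantially cheaper exists in the worst case.

**Corollary 11.** *Under the assumptions of Theorem 5, consider the two conditions (2) and $R_2\ge M_2$. Every attainable pair satisfies them after both budgets are multiplied by $C(\log T)^{d/2}$. Every pair that satisfies them is attainable after both budgets are multiplied by $C\Lambda$. Here $C$ depends only on $d$, $b$ and $k_2$.*

## 6 Connection with Eigenvalue Decay

In Corollary 11, the attainable pairs depend on the kernels only through their effective dimensions. We now show that this is a consequence of isotropy in dimension at least two.

Let $\mathcal X=\mathbb R/\mathbb Z$, which we may view as $\mathbb S^1$ or as $[0,1]$ with periodic kernels. For $\theta>0$ and $j\ge1$, let $q_j=2^{j^3}$ and
$$s_\theta(x,y)=1+\sum_{m\ge1}\frac{\cos2\pi m(x-y)}{m^{2\theta+1}},\qquad e_j(x,y)=2^{-j(2\nu_1+1)}\sum_{\substack{0<m<2^{j+1}\\ m\text{ odd}}}\cos2\pi mq_j(x-y).$$

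**Theorem 12.** *Let $0<\nu_1<\nu_2$ and $\theta\in[\nu_1,\nu_2]$. Put $k_2=s_{\nu_2}$ and $k_1=s_\theta+\sum_{j\ge1}e_j$.*

*(a) The balls are nested. For every $\theta$, the $m$-th largest eigenvalue of $k_i$ is of order $m^{-2\nu_i-1}$, and $D_i(n)\asymp n^{1/(2\nu_i+1)}$ for $n\ge1$.*

*(b) The conditions*
$$R_1\ge T^{\frac{\nu_1+1}{2\nu_1+1}},\qquad R_2\ge T^{\frac{\nu_2+1}{2\nu_2+1}},\qquad R_1\ge TR_2^{-\frac\theta{\theta+1}}\tag{6}$$
*are necessary for attainability up to constant factors, and sufficient up to factors polylogarithmic in $T$.*

At $\theta=\nu_1$ we recover (1). At $\theta=\nu_2$ the third condition follows from the first two, so one algorithm attains both minimax rates up to logarithmic factors. The reason is that each block $e_j$ has a very short period. It can be learned from queries next to the optimum, which cost almost nothing.

This does not contradict Liu and Singh, whose hypothesis bounds the Fourier transform at every frequency. It shows that their hypothesis cannot be replaced by one on sorted eigenvalues or on the effective dimension.

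## 7 Discussion

The price of adaptation depends on how much of the rough model can be learned from queries that are nearly optimal under the smooth model. The verification cost measures this for any kernel.

Our upper and lower bounds differ by the factor $\Lambda$, and we do not determine the optimal logarithms. Some dependence on $K$ is needed, since linear bandits on a $p$-dimensional ball have $D\le p$ and minimax regret of order $p\sqrt T$. The algorithm solves convex programs with $K$ variables and is not designed for practical use. Finally, nestedness is used in both directions of Theorem 9, and we make no claim for non-nested balls.

## A Auxiliary

### A.1 Proof of Lemma 1

(a) The designs of mass $n$ on $S$ form a weakly compact set, and $\xi\mapsto V_\xi$ is continuous into the trace class. Hence some $\xi$ maximises $\log\det(I+V_\xi)$. For $x\in S$, the derivative in the direction $n\delta_x-\xi$ is nonpositive. That is, $n\sigma_\xi^2(x)\le\xi(\sigma_\xi^2)\le D(n)$.

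(b) The map $V\mapsto\operatorname{tr}(I-(I+V)^{-1})$ is monotone. So for $|\xi'|\le n$,
$$\xi'(\sigma_{\xi'}^2)\le(\xi+\xi')(\sigma^2_{\xi+\xi'})\le2n\max_x\sigma_\xi^2(x).$$

(c) The operator $V_\xi(I+V_\xi)^{-1}$ is dominated by both $I$ and $V_\xi$. Use the first bound for its trace on $E$ and the second for its trace on $E^\perp$. ∎

### A.2 Proof of Lemma 7

If $\xi=0$, return $\hat f=0$; this is valid by (3). Otherwise let $m=\lceil b^2|\xi|\rceil$, $A=I+V_\xi$ and $\phi(x)=k(\cdot,x)$. Draw $x_1,\dots,x_m$ independently from $\xi/|\xi|$, query them, and form
$$Z(x)=\frac{|\xi|}m\sum_{s=1}^m\langle\phi(x),A^{-1}\phi(x_s)\rangle\,y_s.$$
Let $\hat f(x)$ be a median of $L$ independent repetitions. The expected regret is $Lm\,\xi(\Delta_f)/|\xi|$. Since $\Delta_f\le2b$, this gives (a).

For (b), we have $\mathbb EZ(x)=f(x)-\langle\phi(x),A^{-1}f\rangle$. As $A\succeq I$, the bias is at most $\sigma_\xi(x)$. Moreover,
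$$\operatorname{Var}Z(x)\le\frac{|\xi|}m(b^2+1)\langle A^{-1}\phi(x),V_\xi A^{-1}\phi(x)\rangle\le2\sigma_\xi^2(x).$$
By Chebyshev's inequality, $|Z(x)-f(x)|>4\sigma_\xi(x)$ has probability at most $2/9<1/4$. By Hoeffding's inequality, the median fails with probability at most $e^{-L/8}$. A union bound over $\mathcal N$ finishes the proof. ∎

### A.3 Phased Elimination

Call an estimate *accurate* if it satisfies the bound in Lemma 7(b). Our algorithms make at most $T$ calls with nonzero designs. So with probability at least $1-1/T$, all calls whose kernel satisfies $\|f\|_k\le1$ are accurate. The rounds that follow a first inaccurate such call contribute at most $2b$ to the expected regret. We may therefore bound the regret of each call by Lemma 7(a), conditionally on a past in which all such calls were accurate.

Elimination phase $j$ takes at least $2^j$ rounds. Hence only phases with $n_j\le T$ are started, and there are $O(\log T)$ of them.

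**Lemma 13.** *Run phased elimination for $k\in\{k_1,k_2\}$, with $\|f\|_k\le1$. If the estimates before phase $j$ are accurate, then on $\mathcal N$,*
$$\Delta_f\le50w_j,\qquad w_j\le\Delta_f/8+\delta_j.\tag{7}$$
*Consequently, $\mathrm{Reg}(f)=O(\Lambda M)$.*

*Proof.* In phase $i<j$ we have $\sigma_\xi\le\sqrt{D(n_i)/n_i}\le\delta_i$ on $S_i$, so the estimation errors there are at most $4\delta_i$. Three facts follow.

- A maximiser of $f$ over $\mathcal N$ is never removed.
- A surviving point has $\Delta_f\le24\delta_i+1/T\le50\delta_{i+1}$.
- A removed point has $\Delta_f>8\delta_i$.

Initially, $\Delta_f\le2b\le2\delta_0$. This proves (7). The design of phase $j$ therefore has $\xi(\Delta_f)\le50\delta_jn_j=50M$. Summing Lemma 7(a) over the phases gives the regret bound. ∎

### A.4 Evaluating the Lower Bound with Test Functions

**Lemma 14.** *Let $g\in\mathcal F_2$, $n>0$, $0<v\le v_0$ and $A\ge1$. Suppose that a random point $z$ and functions $h_z\in\mathcal H_1$ satisfy*
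$$\mathbb Eh_z(z)\ge\frac vA,\qquad\mathbb E\|h_z\|_{k_1}^2\le Av,\qquad\mathbb Eh_z(x)^2\le\frac{Av}n\Delta_g(x)\quad\text{for all }x.\tag{8}$$
*Then every attainable pair has $R_2\ge cn\sqrt v$ or $R_1\ge cT\sqrt v$, where $c>0$ depends only on $A$, $v_0$ and $\beta=\max\Delta_g$.*

*Proof.* Let
$$c=\min\Big\{\frac1{2\sqrt{v_0}},\ \frac1{\sqrt{2A^3}\,(2\beta+6)}\Big\},\qquad t=c\sqrt v.$$
Then $f=tg$ lies in $\frac12\mathcal F_2$. Suppose that $R_2<nt$ and $R_1<Tt$. Let $\xi$ be the expected design of all $T$ rounds under $f$. Since $t\,\xi(\Delta_g)=\mathrm{Reg}(f)\le R_2$, we have $\xi(\Delta_g)<n$. Theorem 3 gives $\max\sigma_\xi<(2\beta+6)t$. By (3) and (8),
$$\frac{v^2}{A^2}\le\mathbb Eh_z(z)^2\le\max\sigma_\xi^2\cdot\mathbb E\big[\|h_z\|_{k_1}^2+\xi(h_z^2)\big]<(2\beta+6)^2c^2v\cdot2Av.$$
This contradicts the choice of $c$. ∎

### A.5 Effective Dimension of Isotropic Kernels

**Lemma 15.** *For an isotropic kernel with $k(x,x)\le b^2$ in dimension $d\ge2$,*
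$$D(n)\le C_d\,(1+\bar D(n))\log^d(e+b^2n).$$

*Proof.* Call $\ell$ *heavy* if $\ell=0$ or $np_\ell>\ell^{d-1}$, and *light* otherwise. We apply Lemma 1(c).

On the sphere, let $E$ be the sum of the eigenspaces of heavy degree. The eigenspace of degree $\ell$ has dimension at most $C_d(\ell+1)^{d-1}$. Also, $\operatorname{dist}(\phi(x),E)^2=\sum_{\text{light}}p_\ell$. The claim follows.

On the cube, use the features $\phi(x)=e^{-i\omega\cdot x}$ in $L^2(\mu;\mathbb C)$, regarded as a real Hilbert space. Split each heavy shell into at most $C_d(\ell+1)^{d-1}$ pieces of diameter at most $d^{-1/2}$. Let $q=1+\lceil\log(e+b^2n)\rceil$. Let $E$ consist of the functions that are polynomials of degree less than $q$ on each piece and vanish on the light shells. Then
$$\dim E\le C_dq^d\sum_{\text{heavy}}(\ell+1)^{d-1}.$$
Taylor expansion on each piece gives
$$\operatorname{dist}(\phi(x),E)^2\le\frac{b^2}{(q!)^2}+\sum_{\text{light}}p_\ell\le\frac1n+\sum_{\text{light}}p_\ell.\qquad∎$$

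## B Proofs of Results

### B.1 Proof of Theorem 3

Fix $f$, $n$ and $x$, and let $s=\sigma_\xi(x)$. By (3), there is $g$ with $g(x)=s$ and $\|g\|_{k_1}^2+\xi(g^2)\le1$. The function $h=f+g/2$ lies in $\mathcal F_1$.

Let $P_f$ and $P_h$ be the laws of the first $n$ rounds. By the chain rule, $\mathrm{KL}(P_f\|P_h)=\xi(g^2)/8\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

Let $\mathcal E=\{\sum_{t\le n}g(x_t)^2\le4\}$. Markov's inequality gives $P_f(\mathcal E)\ge3/4$, and hence $P_h(\mathcal E)\ge1/2$. On $\mathcal E$ we have $\sum_{t\le n}|g(x_t)|\le2\sqrt n$, so
$$\sum_{t\le n}\Delta_h(x_t)\ge\sum_{t\le n}\big(h(x)-h(x_t)\big)\ge n\Big(\frac s2-\Delta_f(x)\Big)-\sqrt n.$$
Gaps are nonnegative, so $\mathrm{Reg}(h)$ is at least half of the right-hand side. Since $\mathrm{Reg}(h)\le R$ and $R\ge\sqrt n$,
$$s\le2\Delta_f(x)+\frac{4R}n+\frac2{\sqrt n}\le2\Delta_f(x)+\frac{6R}n.$$
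Thus $\xi$ is feasible in Definition 2. Finally, $\xi(\Delta_f)\le\mathrm{Reg}(f)$. ∎

### B.2 Proof of Theorem 5

Fix $n>0$ and an integer $\ell_*$. Put
$$a_\ell=\min\{\ell^{d-1}/n,\ p_\ell\},\qquad v=\sum a_\ell\le b^2.$$
Sums involving $a_\ell$ run over $1\le\ell\le\ell_*$ with $p_\ell>0$. We may assume $v>0$. Note that
$$\sum\frac{a_\ell^2}{p_\ell}\le v,\qquad\sum\frac{a_\ell^2}{\ell^{d-1}}\le\frac vn.\tag{9}$$
We will verify (8) with $A$ depending only on $d$ and $k_2$. Lemma 14 then gives $R_2+nR_1/T\ge cn\sqrt v$. Since $nv\to\bar D_1(n)$ as $\ell_*\to\infty$, this proves the theorem.

Write points of the sphere as $(x_0,\dots,x_d)$ and let $o=(1,0,\dots,0)$. Write points of the cube as $(x_1,\dots,x_d)$ and let $o=0$. In both cases, put $\rho(x)^2=x_1^2+x_2^2$. This is where $d\ge2$ is needed.

**The Smooth Function.** Let $g=k_2(\cdot,o)/\sqrt{k_2(o,o)}$. It lies in $\mathcal F_2$ and is maximised at $o$. We claim that
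$$\Delta_g\ge c\rho^2\qquad\text{for some }c=c(d,k_2)>0.\tag{10}$$

On the sphere, $k_2$ has a positive coefficient at some degree $\ell\ge1$. For $d\ge2$ we have $|P_\ell|<1$ on $(-1,1)$ and $P_\ell'(\pm1)\ne0$. Hence $1-P_\ell(x_0)\ge c(1-x_0^2)\ge c\rho(x)^2$. The other degrees contribute nonnegative terms to $\Delta_g$.

On the cube, the spectral measure $\mu_2$ of $k_2$ is rotation-invariant and not concentrated at the origin. So the set $U=\{0<|\omega_1|\le d^{-1/2}\}$ has positive measure. Since $|x|\le\sqrt d$,
$$k_2(o,o)-k_2(x,o)=\int\big(1-\cos(\omega_1|x|)\big)\,d\mu_2\ge\frac{|x|^2}3\int_U\omega_1^2\,d\mu_2.$$
This proves (10).

**Function Construction on the Sphere.** Let $Y_{\ell,1},\dots,Y_{\ell,N_\ell}$ be real spherical harmonics of degree $\ell$, forming an orthonormal basis for the uniform probability measure. Recall that $N_\ell\asymp\ell^{d-1}$ and that the Laplace eigenvalue is $\lambda_\ell=\ell(\ell+d-1)$. For harmonics $u_\ell$ of degree $\ell$, the addition formula gives
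$$\Big\|\sum u_\ell\Big\|_{k_1}^2=\sum\frac{N_\ell}{p_\ell}\|u_\ell\|_{L^2}^2.$$

The operator $\mathcal L=x_1\partial_2-x_2\partial_1$ generates rotations, so it preserves each degree. It differentiates along a tangent vector of length $\rho(x)\le1$. Hence $\|\mathcal Lu\|_{L^2}^2\le\|\nabla u\|_{L^2}^2=\lambda_\ell\|u\|_{L^2}^2$ in degree $\ell$. Define
$$Q_\ell(x,z)=\lambda_\ell^{-1}\sum_i\mathcal LY_{\ell,i}(x)\,\mathcal LY_{\ell,i}(z).$$
This is the kernel of the operator $\mathcal L\mathcal L^*/\lambda_\ell$ in degree $\ell$, which lies between $0$ and $I$.

The tensor $\sum_i\nabla Y_{\ell,i}(x)\otimes\nabla Y_{\ell,i}(x)$ is invariant under the orthogonal maps that fix $x$, so it is scalar on the tangent space. Its trace is independent of $x$ and integrates to $N_\ell\lambda_\ell$. Therefore
$$\int Q_\ell(x,z)^2\,dz\le Q_\ell(x,x)=N_\ell\,\rho(x)^2/d.\tag{11}$$

Let $z$ be uniform and let $h_z=\sum(a_\ell/N_\ell)\,Q_\ell(\cdot,z)$. By (9), (11) and the orthogonality of different degrees,
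$$\mathbb Eh_z(z)=\frac{2v}{d(d+1)},\qquad\|h_z\|_{k_1}^2\le\sum\frac{a_\ell^2}{p_\ell}\le v,\qquad\mathbb Eh_z(x)^2\le\rho(x)^2\sum\frac{a_\ell^2}{N_\ell}\le\frac{C_dv}n\rho(x)^2.$$
Together with (10), this is (8).

**Function Construction on the Cube.** Let $\chi(\omega)=a_\ell/p_\ell$ on the shells used in the sums, and $\chi=0$ elsewhere. The measure $\tilde\mu=\chi\mu$ is rotation-invariant and compactly supported in $\{|\omega|\ge1\}$, and it has mass $v$. Let $z$ be uniform on the cube, and put
$$h_z(x)=\int(x_1\omega_2-x_2\omega_1)\frac{\omega_2}{|\omega|^2}\cos\big(\omega\cdot(x-z)\big)\,d\tilde\mu(\omega).$$

*Height.* By rotation invariance, $h_z(z)=z_1v/d$. So $\mathbb Eh_z(z)=v/(2d)$.

*Norm.* Let $\mathcal L=\omega_2\partial_{\omega_1}-\omega_1\partial_{\omega_2}$, so that $\mathcal Le^{i\omega\cdot x}=i(x_1\omega_2-x_2\omega_1)e^{i\omega\cdot x}$. Rotation invariance gives $\int\mathcal LF\,d\tilde\mu=0$ for every $F$ that is smooth away from the origin. Integrating by parts,
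$$h_z(x)=\operatorname{Re}\int e^{i\omega\cdot x}u_z(\omega)\,d\mu(\omega),\qquad u_z=i\chi\,\mathcal L\big(\omega_2|\omega|^{-2}e^{-i\omega\cdot z}\big).$$
Direct differentiation gives $|u_z|\le\chi\,(|\omega|^{-1}+\rho(z))\le(1+\sqrt2)\chi$. By the feature representation in Appendix A.5 and by (9),
$$\|h_z\|_{k_1}^2\le\|u_z\|_{L^2(\mu)}^2\le6\sum a_\ell^2/p_\ell\le6v.$$

*Second moment.* Fix an integrable $\Psi\ge0$ such that $\Psi\ge1$ on the cube and $\hat\Psi$ is supported in the unit ball. For example, take a multiple of the squared modulus of the Fourier transform of a narrow nonnegative smooth bump.

For fixed $x$, we can write $h_z(x)=\operatorname{Re}\int e^{-i\omega\cdot z}\,d\tau(\omega)$ for a complex measure $\tau$ with $|\tau|\le\rho(x)\tilde\mu$. Hence
$$\mathbb Eh_z(x)^2\le\int_{\mathbb R^d}\Psi(z)\Big|\int e^{-i\omega\cdot z}d\tau\Big|^2dz\le\|\Psi\|_{L^1}\,\rho(x)^2\,v\,\sup_\omega\tilde\mu\{\omega':|\omega'-\omega|\le1\}.$$
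A unit ball meets at most three shells. It covers at most a fraction $C_d\ell^{1-d}$ of each centred sphere in shell $\ell$, and that shell has $\tilde\mu$-mass at most $\ell^{d-1}/n$. So the supremum is at most $3C_d/n$. Together with (10), this is (8). ∎

### B.3 Proof of Corollary 6

Let $g=k_2(\cdot,0)/\sqrt{k_2(0,0)}$. Since $k_2$ has a spectral density, $\Delta_g(x)>0$ for $x\ne0$. By compactness, $\Delta_g$ is bounded below by a positive constant on $\{|x|\ge1/4\}$.

Fix a smooth $\psi$ supported in the unit ball, with $\psi(0)=1$. For $r\le1/4$ and $z$ uniform on $[1/2,1]^d$, put
$$v=B^2r^{2\nu},\qquad n=\frac1{vr^d},\qquad h_z(x)=v\,\psi\Big(\frac{x-z}r\Big).$$
Then $h_z(z)=v$. The Fourier formula for the RKHS norm on $\mathbb R^d$ gives $\|h_z\|_{k_1}^2\le Cv^2B^{-2}r^{-2\nu}=Cv$. Also,
$$\mathbb Eh_z(x)^2\le Cv^2r^d\,\mathbf 1\{|x|\ge1/4\}\le C'\frac vn\Delta_g(x).$$
So (8) holds. Let $c$ be the constant of Lemma 14 for $v_0=1$.

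Take $r^{\nu+d}=c_1/(BR_2)$, where $c_1=\min\{c/2,4^{-\nu-d}\}$. The assumptions on $B$ give $r\le1/4$ and $v\le1$. Moreover, $cn\sqrt v=cR_2/c_1>R_2$. Lemma 14 therefore yields $R_1\ge cTBr^\nu$, which is the claim. ∎

### B.4 Proof of Theorem 8

We use the accounting of Appendix A.3. Note that $\delta_j\le\varepsilon_j$, and that $u_j\le2u_{j+1}$ whatever the observations are.

**Functions in the Rough Ball.** Let $f\in\mathcal F_1$. Here only the calls with kernel $k_1$ are assumed accurate. If (4) holds in phase $j$, then for $x\in\mathcal N$,
$$\max_{\mathcal N}f\le\tilde f(x)+54u_j(x)\le f(x)+58u_j(x).$$
Hence $\Delta_f\le58u_j+1/T\le118u_{j+1}$ on $\mathcal N$. Initially, $\Delta_f\le2b\le u_0$. So $\Delta_f\le118u_j$ in every phase $j$ that is reached before a switch.

If the verification step is run, its design satisfies
$$\xi_j(\Delta_f)\le118\big(\xi_j(w_j)+9\varepsilon_jn_j\big)\le118\cdot11R.$$
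The elimination design has mass $n_j$ and is supported on $S_j$, where $u_j\le10\varepsilon_j$. Its cost is at most $1180R$. By Lemma 7(a), all phases together cost $O(\Lambda R)$. By Lemma 13, the rounds after a switch cost $O(\Lambda M_1)$. This proves the first bound.

**Functions in the Smooth Ball.** Let $f\in\mathcal F_2$. Put $\Gamma=\Gamma(f/200;R)$ and $G=25\Gamma+2M_2$. If $G>2R$, the second bound follows from the first. Assume therefore that $G\le2R$. All calls may now be assumed accurate, so (7) holds.

*The planning step succeeds.* By Definition 2, some design $\xi$ on $\mathcal X$ satisfies
$$|\xi|\le n_j,\qquad\sigma_\xi\le\Delta_f/100+6\varepsilon_j,\qquad\xi(\Delta_f)\le200\Gamma+1.$$
Let $\xi'$ be its image under $\pi$. Then $\xi'(\Delta_f)\le200\Gamma+2$. For every $g\in\mathcal H_1$,
$$\xi(g^2)\le2\xi'(g^2)+2n_j\|g\|_{k_1}^2/T^2\le2\xi'(g^2)+\|g\|_{k_1}^2.$$
By (3), this gives $\sigma_{\xi'}\le\sqrt2\,\sigma_\xi$. Now (7) yields, on $\mathcal N$,
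$$\sigma_{\xi'}\le\sqrt2\,(w_j/2+6\varepsilon_j)\le u_j,\qquad\xi'(w_j)\le\frac{200\Gamma+2}8+M_2\le G.$$
So the program is feasible and $\xi_j(w_j)\le G\le2R$.

*The test is passed.* By (7), for all $x,y\in\mathcal N$,
$$\begin{aligned}
\tilde f(y)+4u_j(y)&\le f(y)+8w_j(y)+72\varepsilon_j\le\max_{\mathcal X}f+80\varepsilon_j,\\
\tilde f(x)+54u_j(x)&\ge f(x)+50w_j(x)+450\varepsilon_j\ge\max_{\mathcal X}f+450\varepsilon_j.
\end{aligned}$$

The algorithm therefore never switches. In each phase, the verification design costs $\xi_j(\Delta_f)\le50G$ and the elimination design costs at most $50M_2$. Summing Lemma 7(a) over the phases gives the second bound. ∎

### B.5 Proof of Theorem 9

Suppose $(R_1,R_2)$ is attainable. Theorem 3 gives $R_2\ge W(R_1)$. Next apply Theorem 3 to the single kernel $k_i$, with $f=0$ and $n=T$. It gives a design of mass $T$ with $\sigma_\xi\le6R_i/T$, where $\sigma_\xi$ refers to $k_i$. By Lemma 1(b), $TD_i(T)\le72R_i^2$. Hence $M_i^2\le73R_i^2$, and (5) follows.

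Conversely, assume (5). Run Verified Elimination with $R=9R_1\ge\max\{M_1,M_2\}$. For $f\in\mathcal F_2$ we have $\Gamma(f/200;R)\le W(R_1)\le R_2$. Theorem 8 completes the proof. ∎

### B.6 Proofs of Proposition 10 and Corollary 11

*Proposition 10.* Put $\varepsilon=R_1/n$ and $m=R_2/\varepsilon\le n$. By assumption,
$$\sqrt{D(m)/m}\le R_2/m+R_1/T\le2\varepsilon.$$
For $i\ge0$, let $X_i=\{\Delta_f\le2^{i+2}\varepsilon\}$. Lemma 1(a) gives a design $\xi_i$ on $X_i$, of mass $4^{-i-1}m$, with $\sigma_{\xi_i}\le2^{i+2}\varepsilon$ on $X_i$. Let $\xi=\sum_i\xi_i$. Then $|\xi|\le n$ and
$$\xi(\Delta_f)\le\sum_{i\ge0}4^{-i-1}m\cdot2^{i+2}\varepsilon=2R_2.$$
On $X_0$ we have $\sigma_\xi\le4\varepsilon$. On $X_i\setminus X_{i-1}$ we have $\sigma_\xi\le2^{i+2}\varepsilon\le2\Delta_f$. ∎

*Corollary 11.* Suppose $(R_1,R_2)$ is attainable and $n\le T$. Lemma 15, Theorem 5 and $\sqrt n\le R_2$ give
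$$\sqrt{nD_1(n)}\le C(\log T)^{d/2}\,(R_2+nR_1/T).$$
Theorem 9 gives $M_2\le9R_2$.

Conversely, (2) at $n=T$ gives $M_1\le\sqrt5R_1$. Proposition 10 gives $W(2R_1)\le W(R_1)\le2R_2$. So $(2R_1,2R_2)$ satisfies (5), and Theorem 9 applies. ∎

### B.7 Proof of Theorem 12

Constants in this proof depend only on $\nu_1$, $\nu_2$ and $\theta$.

**Part (a).** The kernel $k_1-k_2$ is positive semidefinite, so $\mathcal F_2\subseteq\mathcal F_1$.

The frequencies of $e_j$ are odd multiples of $q_j$, so different blocks use disjoint frequencies. Block $j$ has $2^{j+1}$ eigenvalues of order $2^{-j(2\nu_1+1)}$. If an eigenvalue of $k_1$ is at least $\lambda$, then either $s_\theta$ or a block contributes at least $\lambda/2$ to it. Since $\theta\ge\nu_1$, the number of such eigenvalues is of order $\lambda^{-1/(2\nu_1+1)}$ as $\lambda\to0$. This gives the eigenvalue rate of $k_1$. That of $k_2$ is immediate.

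For any translation-invariant kernel on the circle with eigenvalues $\lambda_m$,
$$\tfrac12\sum_m\min\{1,n\lambda_m\}\le D(n)\le\sum_m\min\{1,n\lambda_m\}.\tag{12}$$
The lower bound comes from the uniform design. The upper bound is Lemma 1(c), with $E$ spanned by the frequencies for which $n\lambda_m>1$. This proves (a).

**Necessity in (b).** The first two conditions follow from (a) and Theorem 9. For the third, repeat Appendix B.3 with $d=1$, $B=1$ and $\nu=\theta$, taking $z$ uniform on $[1/4,3/4]$ and $c_1$ small enough that $r\le1/8$. The two estimates needed there remain valid. First, $\Delta_g(x)\ge c(1-\cos2\pi x)$ is bounded below on $[1/8,7/8]$. Second,
$$\|h_z\|_{k_1}^2\le\|h_z\|_{s_\theta}^2\le C\sum_{m\in\mathbb Z}(1+|m|)^{2\theta+1}v^2r^2|\hat\psi(rm)|^2\le C'v^2r^{-2\theta}.$$

**Sufficiency in (b).** Assume (6). For a large constant $A$, put
$$j_0=\lceil A\sqrt{\log T}\rceil,\qquad J=\lceil A\log T\rceil.$$
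Split $k_1=k'+k''$, where $k''=\sum_{j\ge j_0}e_j$. Fix $f\in\mathcal F_2$ with maximiser $x^*$. We will show that a query to the $k''$ component anywhere can be simulated by queries next to $x^*$.

*Step 1: separating the blocks.* Let $\|g\|_{k_1}\le1$. By the description of the RKHS of a sum of kernels, $g=g_0+\sum_{j\ge1}g_j$, where $g_0$ lies in the RKHS of $s_\theta$, each $g_j$ lies in that of $e_j$, and the squared norms sum to $\|g\|_{k_1}^2$. Let $g''=\sum_{j\ge j_0}g_j$ and $g'=g-g''$. Then $\|g'\|_{k'}\le1$ and $\|g''\|_{k''}\le1$.

Let $\alpha=\min\{\nu_1,1\}/2$. Cauchy–Schwarz on the Fourier series gives, for $j\ge1$,
$$|g_0(x)-g_0(y)|\le C|x-y|^\alpha,\qquad\|g_j\|_\infty\le2^{-j\nu_1},\qquad\operatorname{Lip}(g_j)\le C2^jq_j.\tag{13}$$
The function $f$ obeys the same Hölder bound as $g_0$.

Let $\tau_j=1/(2q_j)$. A shift by $\tau_j$ changes the sign of $g_j$ and leaves every $g_i$ with $i>j$ unchanged. Applying (13) to the terms with $i<j$, we obtain for $j\ge2$
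$$\Big|g_j(y)-\frac{g(y)-g(y+\tau_j)}2\Big|\le C\tau_j^\alpha+C\,2^j\frac{q_{j-1}}{q_j}\le C'2^{-\alpha j^2}.$$

Let $y_j(x)$ be the point of $x^*+[0,1/q_j)$ that is congruent to $x$ modulo $1/q_j$. Then $g_j(x)=g_j(y_j(x))$. Sum over $j_0\le j\le J$, and bound the blocks $j>J$ by (13). For $A$ large enough,
$$\Big|g''(x)-\frac12\sum_{j=j_0}^J\big[g(y_j(x))-g(y_j(x)+\tau_j)\big]\Big|\le\frac1T.\tag{14}$$
All evaluation points in the sum are within $2/q_{j_0}$ of $x^*$. For $A$ large enough, they satisfy $\Delta_f\le1/T$.

For a design $\zeta$, let $\zeta^\sharp$ be $J$ times the sum of the images of $\zeta$ under the maps $y_j$ and $y_j+\tau_j$, for $j_0\le j\le J$. By (14) and Cauchy–Schwarz,
$$|\zeta^\sharp|\le2J^2|\zeta|,\qquad\zeta^\sharp(\Delta_f)\le|\zeta^\sharp|/T,\qquad\zeta(g''^2)\le\zeta^\sharp(g^2)+2|\zeta|/T^2.\tag{15}$$

*Step 2: designs for the two components.* Fix an integer $1\le n\le T$ and let $m=n/(5J^2)$. We mark quantities that refer to $k'$ and $k''$ with one and two primes.

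By (12), $D'(t)\le C(t^{1/(2\theta+1)}+2^{j_0})$ for all $t>0$. The second condition in (6) gives $\sqrt{T2^{j_0}}\le CR_2$. The third gives
$$t^{(\theta+1)/(2\theta+1)}\le R_2+tR_2^{-\theta/(\theta+1)}\le R_2+tR_1/T,$$
where the first inequality follows by considering whether its left side exceeds $R_2$. So Proposition 10 applies to $k'$ with budgets $(CR_1,CR_2)$. Applied to $f/3$, it gives a design $\xi'$ with
$$|\xi'|\le m,\qquad3\sigma'_{\xi'}\le2\Delta_f+CR_1/m,\qquad\xi'(\Delta_f)\le CR_2.$$
By Lemma 1(a), (12) and the first condition in (6), there is also a design $\xi''$ of mass $m$ with
$$\sigma''_{\xi''}\le\sqrt{TD''(T)}/m\le CR_1/m\qquad\text{on }\mathcal X.$$

*Step 3: combining the designs.* Let $\xi=\xi'+(\xi'+\xi'')^\sharp$. By (15), $|\xi|\le5J^2m=n$ and $\xi(\Delta_f)\le CR_2+1$.

Suppose that $\|g\|_{k_1}^2+\xi(g^2)\le1$. Then (15) gives $(\xi'+\xi'')(g''^2)\le2$. Therefore
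$$\|g''\|_{k''}^2+\xi''(g''^2)\le3,\qquad\|g'\|_{k'}^2+\xi'(g'^2)\le1+2\xi'(g^2)+2\xi'(g''^2)\le7.$$
By (3), $g(x)\le3\sigma'_{\xi'}(x)+2\sigma''_{\xi''}(x)$. Maximising over $g$ gives
$$\sigma_\xi\le2\Delta_f+CJ^2R_1/n.$$
Since $f$ and $n$ were arbitrary, $W(CJ^2R_1)\le CR_2$ for a suitable constant $C$.

*Step 4: conclusion.* Apply (13), using the uniform bound for blocks $j>J$ and the other two bounds for the remaining terms. It shows that a uniform grid with $K=2^{O(J^3)}$ points is a valid choice of $\mathcal N$. Hence $\Lambda=O(\log^4T)$. For $C$ large enough, the pair $(CJ^2R_1,CR_2)$ satisfies (5). By Theorem 9, the pair $(C'R_1\log^6T,\ C'R_2\log^4T)$ is attainable. ∎
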